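# Sparse Linear Regression when Covariates are Heavy-Tailed and Each Outlier Alters Few Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse regression coefficient can be estimated in polynomial time from about $s$ samples when outliers affect only the responses. About $s^2$ samples appear to be needed when they also affect the covariates. We ask what happens when each outlier alters at most $m$ covariates. For a small constant fraction of outliers and covariates with finite kurtosis, $s+\min\{s^2,m^6\}$ samples suffice up to a logarithm, and the exponents are optimal under the bipartite planted clique conjecture. For Gaussian covariates the answer is $s+\min\{s^2,m^4\}$.

## 1 Introduction

Robustness to outliers can make sparse estimation computationally harder. We study this effect in the linear model
$$
y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n, \tag{1.1}
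$$
where the pairs $(x_i,\xi_i)$ are i.i.d. and $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries. The noise may have only a first moment, and the covariates belong to the following class.

**Definition 1.1 (Finite kurtosis).** A centered random vector $x$ with covariance $\Sigma$ has finite kurtosis with constant $K$ if $\mathbb E(x^\top v)^4\le K^4(v^\top\Sigma v)^2$ for all $v$.

Sasai and Fujisawa [17] studied the contaminated model
$$
X_i=x_i+\varrho_i,\qquad y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i. \tag{1.2}
$$
An adversary sees the clean sample, picks a set $\mathcal O$ of at most $o=\varepsilon n$ indices, and chooses $(\varrho_i,\theta_i)$ freely on $\mathcal O$. These terms vanish elsewhere. The estimator of [17] has error of order $\sqrt{s\log d/n}+\sqrt\varepsilon$ when $n\gtrsim s^2\log d$. There is evidence that $s^2$ is unavoidable in polynomial time, even for Gaussian covariates [4, 8]. In contrast, if every $\varrho_i$ is zero, then $n\gtrsim s\log d$ suffices for light-tailed covariates [6, 18].

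The quadratic cost is therefore caused by the vectors $\varrho_i$. An outlying record is often wrong in only a few fields [1], so we ask **how many nonzero entries the $\varrho_i$ need in order to cause this cost.** We add to (1.2) the condition
$$
\|\varrho_i\|_0\le m\qquad(i\in\mathcal O). \tag{1.3}
$$
The positions and sizes of the altered entries remain arbitrary, as do the responses on $\mathcal O$. The two known cases are $m=0$ and $m=d$.

For a small fixed $\varepsilon$, the sample size at which error $O(\sqrt\varepsilon)$ becomes attainable in polynomial time is as follows.

| Covariates | Sample size |
|---|---|
| finite kurtosis | $s+\min\{s^2,\,m^6\}$ |
| finite kurtosis and $p\ge4$ bounded coordinate moments | $s+\min\{s^2,\,m^{4(p-1)/(p-2)}\}$ |
| Gaussian | $s+\min\{s^2,\,m^4\}$ |

The upper bounds are unconditional and hold up to logarithms. The lower bounds hold up to an arbitrarily small loss in the exponent, for polynomially large $d$, under the bipartite planted clique conjecture.

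Under finite kurtosis, then, about $s^{1/6}$ altered entries per outlier can be tolerated at the sample size of the lasso. About $s^{1/3}$ entries already produce the whole quadratic cost. For Gaussian covariates these numbers are $s^{1/4}$ and $s^{1/2}$. Heavy tails thus move the computational threshold, an effect that is invisible at $m=0$ and at $m=d$.

Section 2 gives the estimator and its error bound for general $\varepsilon$. Section 3 gives the lower bound. Each section ends with related work, and the proofs are in the appendix.

## 2 Method, result and related work

We first state the result informally. Put $\ell=\log(d/\delta)$. Under finite kurtosis, our estimator satisfies, with probability at least $1-\delta$,
$$
\|\hat\beta-\beta^*\|_2\lesssim\sigma\left(\sqrt{\frac{s\ell}{n}}+\sqrt\varepsilon+\min\left\{\varepsilon^{1/2}\Big(\frac{s^2\ell}{n}\Big)^{1/4},\ \varepsilon^{2/3}\Big(\frac{m^6\ell}{n}\Big)^{1/12}\right\}\right) \tag{2.1}
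$$
whenever the bracket is below a small constant. Here $\sigma$ bounds $\mathbb E|\xi_i|$. The last term is at most $\sqrt\varepsilon$ once $n\ge\min\{s^2,\varepsilon^2m^6\}\,\ell$.

Throughout, $d\ge3$, $\delta\in(0,1)$ and $\eta=\sqrt{\ell/n}$. For a matrix $U$, $\|U\|_\infty$ is its largest absolute entry. The letter $C$ denotes numerical constants that may change between occurrences. Computation is in the real-number model.

### 2.1 Method

We keep the three stages of [17]. The essential change is an additional family of constraints in the second stage. The parameters $p,\nu,\Sigma_0$ are specified in Assumption 2.1, and $C_0$ is a large numerical constant.

> **Algorithm 1: SPARSE-OUTLIER-REGRESSION**
>
> 1. $\{\tilde X_i\}\leftarrow$ THRESHOLDING$(\{X_i\},\tau)$
> 2. $w\leftarrow$ COMPUTE-WEIGHT$(\{\tilde X_i\})$
> 3. $\hat\beta\leftarrow$ PENALIZED-HUBER-REGRESSION$(\{y_i,\tilde X_i,w_i\},\lambda,\lambda_s)$

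#### 2.1.1 THRESHOLDING

Set $\tilde X_{ij}=\operatorname{sgn}(X_{ij})\min\{|X_{ij}|,\tau\}$ with $\tau=\nu\eta^{-2/p}$. We write $\tilde x_i$ for the same operation applied to $x_i$.

#### 2.1.2 COMPUTE-WEIGHT

Maximize $\sum_iw_i$ over $w\in[0,1]^n$ and symmetric matrices $U$, subject to
$$
\frac1n\sum_iw_i\tilde X_i\tilde X_i^\top\preceq\Sigma_0+U,\qquad\|U\|_\infty\le C_0\nu^2\eta, \tag{2.2}
$$
$$
\frac1n\sum_iw_i|\tilde X_{ij}|^p\le C_0\nu^p\qquad(j=1,\dots,d). \tag{2.3}
$$
This is a semidefinite program. Any feasible point with value within $1$ of the optimum will do.

The two constraints control different parts of a unit vector $v$. Constraint (2.2) limits the influence of the outliers on the entries of $v$ larger than $k^{-1/2}$, at a cost of $\sqrt{\varepsilon\eta k}$. By (2.3), the $om$ altered entries have influence at most of order $(\varepsilon m)^{1-1/p}k^{1/p-1/2}$ on the rest of $v$. The costs are equal at $k=k_m$, where
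$$
k_m=\varepsilon m\,(\varepsilon\eta)^{-p/(2p-2)},\qquad s_*=\min\{s,k_m\}. \tag{2.4}
$$
We set $k_m=0$ if $om=0$.

#### 2.1.3 PENALIZED-HUBER-REGRESSION

Let $h(t)=\max\{-1,\min\{t,1\}\}$ and $H(t)=\int_0^th$. Return any minimizer of
$$
F(\beta)=\frac{\lambda^2}{n}\sum_iw_iH\Big(\frac{y_i-\tilde X_i^\top\beta}{\lambda}\Big)+\lambda_s\|\beta\|_1 .
$$

### 2.2 Result

**Assumption 2.1.** Let $4\le p<\infty$, $1\le K\le\nu$, $0<\kappa\le1$, $\Delta\ge0$, $\sigma>0$ and $\lambda=32K^4\sigma$.

1. $x_i$ is centered, has finite kurtosis with constant $K$, and $\mathbb E|x_{ij}|^p\le\nu^p$ for all $j$.
2. $\Sigma\preceq I$, and $v^\top\Sigma v\ge\kappa^2\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$.
3. A matrix $\Sigma_0$ with $\Sigma\preceq\Sigma_0\preceq\Sigma+\Delta I$ is given.
4. $\mathbb E|\xi_i|\le\sigma$ and $\mathbb E[h(\xi_i/\lambda)x_i]=0$.

Finite kurtosis alone permits $p=4$ and $\nu=K$. An unknown covariance corresponds to $\Sigma_0=I$ and $\Delta=1$. The identity in item 4 is the one used in [17], and it holds if $\xi_i$ and $x_i$ are independent. Define
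$$
R_1=\nu\eta\sqrt s+K\varepsilon^{3/4},\qquad R_0=R_1+\sqrt{\Delta\varepsilon}+\nu\sqrt{\varepsilon\eta s_*}.
$$

**Theorem 2.1.** There are numerical constants $C_0,C_1,c_1>0$ with the following property. Suppose that Assumption 2.1 holds, that $R_0\le R\le c_1\kappa^2/K^2$, and that $\lambda_s=C_1\lambda R/\sqrt s$. With probability at least $1-\delta$, for every contamination satisfying (1.2) and (1.3),
$$
\max\Big\{\|\hat\beta-\beta^*\|_2,\ \frac{\|\hat\beta-\beta^*\|_1}{4\sqrt s}\Big\}\le\frac{16C_1\lambda R}{\kappa^2}. \tag{2.5}
$$

**Remark 2.1.** Taking $p=4$, $\Delta=1$ and $R=R_0$ gives (2.1). For general $p$, the last term of $R_0$ is at most $\nu\sqrt\varepsilon$ exactly when
$$
n\ge\min\{s^2,\ \varepsilon^2m^{4(p-1)/(p-2)}\}\,\ell .
$$
For sub-Gaussian covariates, take $p=\max\{4,\log n\}$ and $\nu$ of order $\sqrt{\log n}$. Then $k_m\le em\sqrt{\varepsilon/\eta}$, so the last term is at most of order $\varepsilon^{3/4}(m^4\ell/n)^{1/8}\sqrt{\log n}$.

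**Remark 2.2.** There is no condition on the size of $\beta^*$, and the error tends to zero with $\sigma$. The proof uses (1.3) only through $\sum_i\|\varrho_i\|_0\le om$.

**Remark 2.3.** Without a limit on computation, $R_0$ can be replaced by $R_1$ for every $m$ (Appendix D.1). The term containing $s_*$ is therefore a purely computational cost.

The next theorem shows that heavy marginal tails alone do not force the exponent $6$. Let $L$ be the least integer with $2^L\ge\eta^{-1/4}$. Set $t_{-1}=0$, $t_l=K2^l$ for $0\le l\le L$, and $t_{L+1}=\infty$. For a vector $z$, let $z^{(l)}$ keep the entries with modulus in $(t_{l-1},t_l]$ and set the others to zero.

**Theorem 2.2.** Suppose that Assumption 2.1 holds with $p=4$ and $\nu=K$, that $d\ge n\ge4$, and that $x_i$ has independent symmetric coordinates. Add to COMPUTE-WEIGHT the constraints
$$
\frac1n\sum_iw_i\tilde X_i^{(l)}\tilde X_i^{(l)\top}\preceq C_0K^2I+U_l,\qquad\|U_l\|_\infty\le C_0K^24^{-l}\eta\qquad(0\le l\le L). \tag{2.6}
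$$
Then Theorem 2.1 holds with $R_0$ replaced by
$$
R_0'=K\log n\,\Big(\eta\sqrt s+\sqrt\varepsilon+\sqrt\varepsilon\,(m^4\ell/n)^{1/8}\Big).
$$

### 2.3 Related work

The closest guarantees treat arbitrary $\varrho_i$. Sasai and Fujisawa [17] require $n\gtrsim s^2\ell$ and a bound on the size of $\beta^*$. Liu and Novikov [10] remove that bound and obtain error $O(\sigma\sqrt\varepsilon)$ from $n\gtrsim s^2\log d/\varepsilon$ samples. They assume only third moments in general directions and fourth moments along the axes. Merad and Gaïffas [13] allow nearly linear sample size, but their error contains $\sqrt{s\varepsilon}$. To our knowledge, Theorem 2.1 gives the first polynomial-time error bound that is free of $s$ and $m$ at nearly linear sample size, with constant $\varepsilon$ and polynomially growing $m$.

Budgets on individual entries have been studied for mean estimation [11], sparse regression [5] and dense Gaussian regression [7]. There every row may be affected, and the focus is on the resulting error or on support recovery. In (1.3) the attainable error stays of order $R_1$ or smaller, and $m$ governs the computational cost. Pittas and Pensia [15] combine arbitrary outliers with small dense perturbations and find that the perturbations create no new computational gap.

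Several ingredients are borrowed. Thresholding comes from [9], semidefinite weights from [2, 17], and weighting the covariates before Huber regression from [14]. The observation that thresholding spoils the regression equation in only a few rows is due to [10].

## 3 Case of insufficient sample size

Informally, the last term of $R_0$ cannot be reduced by any power of $n$ in polynomial time. This holds even with independent Gaussian noise and a well-conditioned covariance.

In the heavy-tailed construction, the adversary *erases* large entries. A few clean rows have two components that cancel each other along $\beta^*$. One is a small shift spread over $k$ coordinates, and the other consists of $m$ large entries. Erasing the large entries exposes the shift. The exposed shifts then cancel the correlation between the covariates and the response. For constant $\varepsilon$, finite kurtosis allows this up to $k\approx m^3$, and finding the $k$ coordinates takes about $k^2$ samples.

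Fix $p\in[4,\infty]$ and $c\in(0,1/2)$. We consider integer parameters, indexed by $n$, that satisfy
$$
n\le d\le n^{1/c},\qquad\log^2n\le s\le d^{1/2-c},\qquad\log^2n\le m\le d,\qquad\sqrt n\le o\le n. \tag{3.1}
$$
In this section and its proofs, $k_m$ and $s_*$ are defined by (2.4) with $\eta=n^{-1/2}$. For $p=\infty$, the exponent $p/(2p-2)$ means $1/2$. Put
$$
b=\min\{1,\ n^{-c}\sqrt{\varepsilon\eta s_*}\},\qquad k=\lfloor s_*\rfloor,\qquad k_1=\lfloor n^{1/2-c}\rfloor .
$$
Since $\eta\le\varepsilon\le1$, we have $k_m\ge m\sqrt{\varepsilon/\eta}\ge m$. In particular $k\ge\log^2n-1$.

### 3.1 Method

The *bipartite planted clique problem* asks us to test a matrix $E\in\{0,1\}^{n\times d}$. Under the null hypothesis, its entries are independent fair bits. Under the alternative, uniformly random sets $S$ of $k_1$ rows and $T$ of $k$ columns are chosen, and the entries in $S\times T$ are reset to one.

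Let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned to be at most $1/(2\mu)$, and put $f_0=2\varphi-f_1$. Lemma B.3 shows that both can be sampled.

> **Algorithm 2: CLIQUE-TO-REGRESSION**
>
> 1. Draw $Z_{ij}\sim f_{E_{ij}}$ independently.
> 2. Draw $y\sim N(0,I_n)$. Draw an $n\times n$ matrix $M$ with independent Bernoulli$(q)$ entries, where $q=\varepsilon/(4k_1)$.
> 3. Set $A=\dfrac{4b}{\mu\varepsilon\sqrt k}\operatorname{diag}(y)\,(q\mathbf 1\mathbf 1^\top-M)$. If $\|A\|_{\rm op}>1$, replace $A$ by $0$.
> 4. Draw a standard Gaussian $n\times d$ matrix $W$. Return $y$ and $X=\frac12\big(AZ+(I-AA^\top)^{1/2}W\big)$.

### 3.2 Result

The following assumption is a weak form of the bipartite case of [4, Conjecture 2.3].

**Assumption 3.1.** Let $c\in(0,1/2)$, $n\le d\le n^{1/c}$, $k_1\le n^{1/2-c}$ and $k\le d^{1/2-c}$. No randomized polynomial-time test for the bipartite planted clique problem has its two error probabilities summing to at most $1/2$ for all large $n$.

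Let $\mathcal P_p$ be the set of models (1.1) with the following properties.

- $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le1$ and $I/4\preceq\Sigma\preceq I$.
- The noise is centered Gaussian, independent of $x_i$, with variance in $[1/2,1]$.
- For $p<\infty$, item 1 of Assumption 2.1 holds with $K=2$ and $\nu=\sqrt p$. For $p=\infty$, $x_i$ is centered Gaussian.

Theorem 2.1 covers these models with $\kappa=1/2$ and $\sigma=1$.

**Theorem 3.1.** Suppose that Assumption 3.1 and (3.1) hold. No randomized polynomial-time estimator satisfies
$$
\mathbb P\big(\|\hat\beta-\beta^*\|_2\le b/10\big)\ge2/3
$$
for all large $n$, all models in $\mathcal P_p$ and all adversaries obeying (1.2) and (1.3).

**Remark 3.1.** Fix any $\varepsilon>0$ and $c'>0$, and suppose that
$$
n^{1+c'}\le\min\{s^2,m^{4(p-1)/(p-2)}\},
$$
with exponent $4$ when $p=\infty$. Then $\eta s_*$ grows polynomially, so $b=1$ for small $c$ and large $n$. Error $1/10$ is then unattainable in polynomial time, however small $\varepsilon$ is. Together with Remark 2.1 and the statistical requirement $n\gtrsim s$ [16], this gives the table in Section 1.

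**Remark 3.2.** The condition $o\ge\sqrt n$ loses nothing, because otherwise the last term of $R_0$ is at most $R_1$. We do not claim that the terms $K\varepsilon^{3/4}$ and $\sqrt{\Delta\varepsilon}$ are optimal. We also have no matching lower bound for the independent coordinates of Theorem 2.2.

### 3.3 Related work

For arbitrary outliers, statistical query lower bounds appear in [8, 10]. Brennan and Bresler [4] obtained the tradeoff $n\approx s^2\varepsilon^2/b^4$ from a partitioned version of Assumption 3.1. That tradeoff is the case $s_*=s$ of Theorem 3.1. The dependence on $m$ and $p$ is what we add.

Step 1 of Algorithm 2 follows Ma and Wu [12]. Steps 2–4 are a variant of the Bernoulli rotations of [4]. For $p=\infty$ we use a coordinatewise Gaussian coupling, as in [7]. The new step is Proposition A.5 for finite $p$, which explains the same output by a heavy-tailed clean sample and fewer altered entries.

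## Appendix A. Key propositions

The first three propositions concern the upper bounds. We assume Assumption 2.1 and $R_1\le c_1\kappa^2/K^2$ with $c_1\le1$, which gives $s\eta^2\le1$. Dividing $y_i,\xi_i,\beta,\sigma$ and $\lambda_s$ by $\lambda$, we may take $\lambda=1$. Put
$$
\|v\|_V=\max\Big\{\|v\|_2,\frac{\|v\|_1}{4\sqrt s}\Big\},\qquad V=\{v:\|v\|_V\le1\},
$$
$$
\rho=\nu\eta\sqrt s,\qquad\bar\varepsilon=2\varepsilon+(C_0+1)s\eta^2,\qquad B=K\bar\varepsilon^{-1/4}.
$$
Then $\bar\varepsilon n\ge2o+1+C_0s\ell$ and $\bar\varepsilon B=K\bar\varepsilon^{3/4}\le CR_1$. The influence of the outliers in direction $v$ is
$$
\Omega(v)=\frac1n\sum_{i\in\mathcal O}w_i|\tilde X_i^\top v| .
$$

**Proposition A.1.** There is an event $\mathcal E$ of probability at least $1-\delta/2$, depending only on the clean sample, on which
$$
\max_j\frac1n\sum_i|\tilde x_{ij}|^p\le C_0\nu^p,\qquad\Big\|\frac1n\sum_i\tilde x_i\tilde x_i^\top-\Sigma\Big\|_\infty\le C_0\nu^2\eta. \tag{A.1}
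$$
On $\mathcal E$, for all $v\in V$ and all $a\in[0,1]^n$ with $\sum_ia_i\le\bar\varepsilon n$, we also have
$$
\Big|\frac1n\sum_ih(\xi_i)\tilde x_i^\top v\Big|+\frac1n\sum_ia_i|\tilde x_i^\top v|\le CR_1, \tag{A.2}
$$
$$
\frac1n\sum_i(1-a_i)(\tilde x_i^\top v)^2\ge v^\top\Sigma v-CR_1^2/\bar\varepsilon, \tag{A.3}
$$
$$
\frac1n\sum_i(1-a_i)\mathbf 1_{\{|\xi_i|\le1/2\}}\min\{(\tilde x_i^\top v)^2,4K^4\}\ge\frac{\kappa^2}{4}\qquad\text{if }\|v\|_2=1. \tag{A.4}
$$

**Proposition A.2.** On $\mathcal E$, the output of COMPUTE-WEIGHT satisfies $\sum_i(1-w_i)\le o+1$ and $\sup_V\Omega\le CR_0$.

**Proposition A.3.** Suppose that $\mathcal E$ holds and $R_1\le R\le c_1\kappa^2/K^2$. Let $w\in[0,1]^n$ satisfy $\sum_i(1-w_i)\le o+1$ and $\sup_V\Omega\le CR$. If $C_1$ is large enough and $c_1$ is small enough, then every minimizer of $F$ with $\lambda_s=C_1R/\sqrt s$ satisfies (2.5).

The last two propositions concern the lower bound. For a set $T$ of $k$ coordinates, put $v_T=\mathbf 1_T/\sqrt k$. Let $y\sim N(0,1)$, $g\sim N(0,I_d)$ and $N\sim\mathrm{Bin}(k_1,q)$ be independent. Denote by $Q_T$ the law of the pair $(X,y)$, where
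$$
2X=(by-\alpha)v_T+g,\qquad\alpha=4byN/\varepsilon. \tag{A.5}
$$

**Proposition A.4.** Under the alternative, given $(S,T)$, the output of Algorithm 2 is within total variation distance $o(1)$ of $Q_T^{\otimes n}$.

**Proposition A.5.** For large $n$, there are a model in $\mathcal P_p$ with $\beta^*=\frac{2b}{1+b^2}v_T$ and a randomized adversary obeying (1.2) and (1.3) whose output is within total variation distance $o(1)$ of $Q_T^{\otimes n}$.

## Appendix B. Auxiliary lemmas

We use Bernstein's inequality, symmetrization and the contraction principle, together with three further standard results.

- **Talagrand–Bousquet** [3, Chapter 12]. Let $D$ be the supremum of $|\frac1n\sum_if(z_i)-\mathbb Ef|$ over a class with $|f|\le a_1$ and $\mathbb Ef^2\le a_2^2$, where the $z_i$ are i.i.d. With probability at least $1-e^{-t}$, $D\le2\mathbb ED+C(a_2\sqrt{t/n}+a_1t/n)$.
- **Rosenthal** [3, Chapter 15]. For independent centered $Y_l$ and $p\ge2$, $\mathbb E|\sum_lY_l|^p\le C_p\big((\sum_l\mathbb EY_l^2)^{p/2}+\sum_l\mathbb E|Y_l|^p\big)$.
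- **Matrix Bernstein** [19]. Let an $n\times n$ matrix have independent centered entries, bounded by $1$ and of variance at most $q$. With probability at least $1-1/n$, its operator norm is at most $C(\sqrt{nq\log n}+\log n)$.

By Markov's inequality, $\mathbb P(|x_{ij}|>\tau)\le\nu^p/\tau^p=\eta^2$.

**Lemma B.1.** If $C_0$ is large enough, each bound in (A.1) holds with probability at least $1-\delta/d^3$.

*Proof.* The variables $z_{ij}=|\tilde x_{ij}|^p/\tau^p$ lie in $[0,1]$, and $\sum_i\mathbb Ez_{ij}\le\ell$. Hence $\mathbb E\exp(\sum_iz_{ij})\le e^{2\ell}$. Markov's inequality and a union bound give $\max_j\sum_iz_{ij}\le C_0\ell$, which is the first bound.

The products $\tilde x_{ij}\tilde x_{ij'}$ have second moment at most $\nu^4$ and are bounded by $\tau^2\le\nu^2/\eta$. By Bernstein's inequality and a union bound, their averages are within $C\nu^2\eta$ of their means. By Cauchy–Schwarz,
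$$
|\mathbb E\tilde x_{ij}\tilde x_{ij'}-\Sigma_{jj'}|\le\mathbb E|x_{ij}x_{ij'}|\big(\mathbf 1_{\{|x_{ij}|>\tau\}}+\mathbf 1_{\{|x_{ij'}|>\tau\}}\big)\le2\nu^2\eta.\qquad\square
$$

**Lemma B.2.** Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $\zeta:\mathbb R\to[-1,1]$ be measurable. With probability at least $1-\delta/d^3$,
$$
\sup_{v\in V}\Big|\frac1n\sum_i\zeta(\xi_i)f(\tilde x_i^\top v)-\mathbb E\,\zeta(\xi_1)f(x_1^\top v)\Big|\le C\rho .
$$
Of the assumptions on the covariates, this needs only $\mathbb Ex_{ij}^2\le1$ and $\mathbb P(|x_{ij}|>\tau)\le\eta^2$.

*Proof.* Cauchy–Schwarz gives $\mathbb E|x_{ij}-\tilde x_{ij}|\le\eta$. Replacing $x_1$ by $\tilde x_1$ in the expectation therefore costs at most $4\sqrt s\eta$. Let $D$ be the supremum after this replacement, and let $\epsilon_i$ be independent random signs. Symmetrization, contraction and Bernstein's inequality give
$$
\mathbb ED\le C\sqrt s\;\mathbb E\Big\|\frac1n\sum_i\epsilon_i\tilde x_i\Big\|_\infty\le C\sqrt s(\eta+\tau\eta^2)\le C\rho,
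$$
because $\tau\eta\le\nu$. Now apply the Talagrand–Bousquet inequality with $a_1=4\sqrt s\tau$, $a_2=4\sqrt s$ and $t=3\ell$. $\square$

**Lemma B.3.** For large $n$, $f_0$ and $f_1$ are densities bounded by $2\varphi$, so they can be sampled by rejection. Their average is $\varphi$, and $f_1$ is within total variation distance $e^{-\log^2n/10}$ of $N(\mu,1)$.

*Proof.* The conditioning removes mass at most $\exp(-(1/(2\mu)-\mu)^2/2)\le e^{-\log^2n/10}$. On the remaining set, $\varphi(z-\mu)/\varphi(z)\le e^{1/2}<2$. Thus $0\le f_1\le2\varphi$ for large $n$, and the other claims follow. $\square$

## Appendix C. Proofs of the propositions

### C.1 Proof of Proposition A.1

Let $\mathcal E$ be the intersection of the two events of Lemma B.1 and four events of Lemma B.2, chosen below. It fails with probability at most $6\delta/d^3\le\delta/2$. For $v\in V$, write $Y=x_1^\top v$. Then $\mathbb EY^2\le1$ and $\mathbb EY^4\le K^4(\mathbb EY^2)^2$.

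*Proof of (A.2).* The choice $\zeta=h$, $f(t)=t$ bounds the first term by $C\rho$. Next take $\zeta=1$ and $f(t)=(|t|-B)_+$. Since $\mathbb Ef(Y)\le K^4/B^3=\bar\varepsilon B$, we obtain
$$
\sup_{v\in V}\frac1n\sum_i(|\tilde x_i^\top v|-B)_+\le CR_1. \tag{C.1}
$$
The inequality $a_i|t|\le a_iB+(|t|-B)_+$ then bounds the second term.

*Proof of (A.3).* Take $\zeta=1$ and $f(t)=\min\{t^2,B^2\}/(2B)$. We have $\mathbb E\min\{Y^2,B^2\}\ge v^\top\Sigma v-K^4/B^2$. The left side of (A.3) is therefore at least
$$
v^\top\Sigma v-K^4/B^2-CB\rho-\bar\varepsilon B^2 .
$$
Each subtracted term is at most $CR_1^2/\bar\varepsilon$, since $K^4/B^2=\bar\varepsilon B^2$ and $\bar\varepsilon B\le CR_1$.

*Proof of (A.4).* Take $\zeta(\xi)=\mathbf 1_{\{|\xi|\le1/2\}}$ and $f(t)=\min\{t^2,4K^4\}/(4K^2)$. The choice of $\lambda$ gives $\mathbb P(|\xi_1|>1/2)\le1/(16K^4)$. If $\|v\|_2=1$, then
$$
\mathbb E\,\zeta(\xi_1)\min\{Y^2,4K^4\}\ge\mathbb EY^2-\frac{\mathbb EY^4}{4K^4}-\frac{(\mathbb EY^4)^{1/2}}{4K^2}\ge\frac{\mathbb EY^2}{2}\ge\frac{\kappa^2}2 .
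$$
The left side of (A.4) is thus at least $\kappa^2/2-CK^2\rho-4K^4\bar\varepsilon$. Here $K^2\rho\le c_1\kappa^2$ and $(K^4\bar\varepsilon)^{3/4}\le CK^2R_1\le Cc_1\kappa^2$. A small enough $c_1$ gives (A.4). $\square$

### C.2 Proof of Proposition A.2

By (A.1), the weights $\mathbf 1_{\{i\notin\mathcal O\}}$ are feasible, with $U=\frac1n\sum_i\tilde x_i\tilde x_i^\top-\Sigma$. Hence $\sum_i(1-w_i)\le o+1$. If $om=0$, then $\tilde X_i=\tilde x_i$ for all $i$, and (A.2) with $a=\mathbf 1_{\mathcal O}$ finishes the proof. Assume from now on that $om>0$.

Let $u\in V$. Evaluate (2.2) at $u$, and subtract (A.3) with $a_i=1-w_i\mathbf 1_{\{i\notin\mathcal O\}}$. This gives
$$
\frac1n\sum_{i\in\mathcal O}w_i(\tilde X_i^\top u)^2\le\Delta+C_0\nu^2\eta\|u\|_1^2+CR_1^2/\bar\varepsilon .
$$
By Cauchy–Schwarz,
$$
\Omega(u)\le\sqrt{\Delta\varepsilon}+C\nu\sqrt{\varepsilon\eta}\,\|u\|_1+CR_1. \tag{C.2}
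$$
Since $\|u\|_1\le4\sqrt s$, this proves the claim when $s_*=s$.

Otherwise, write $v\in V$ as $u+z$, where $u$ keeps the entries of modulus greater than $k_m^{-1/2}$. Then $u,z\in V$, and
$$
\|u\|_1\le\sqrt{k_m},\qquad\|z\|_p\le k_m^{1/p-1/2}.
$$
Inequality (C.2) gives $\Omega(u)\le CR_0$.

Let $\mathcal D=\{(i,j):\varrho_{ij}\ne0\}$, so that $|\mathcal D|\le\varepsilon mn$. Outside $\mathcal D$ we have $\tilde X_{ij}=\tilde x_{ij}$. Therefore
$$
\Omega(z)\le\frac1n\sum_{i\in\mathcal O}|\tilde x_i^\top z|+\frac1n\sum_{(i,j)\in\mathcal D}\big(w_i|\tilde X_{ij}|+|\tilde x_{ij}|\big)|z_j| .
$$
The first sum is at most $CR_1$ by (A.2). Hölder's inequality and (2.3) give
$$
\frac1n\sum_{(i,j)\in\mathcal D}w_i|\tilde X_{ij}||z_j|\le(\varepsilon m)^{1-1/p}\Big(\sum_j|z_j|^p\,\frac1n\sum_iw_i|\tilde X_{ij}|^p\Big)^{1/p}\le C\nu(\varepsilon m)^{1-1/p}k_m^{1/p-1/2}.
$$
By (A.1), the same bound holds for the sum containing $|\tilde x_{ij}|$. Finally, (2.4) gives
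$$
(\varepsilon m)^{1-1/p}k_m^{1/p-1/2}=\sqrt{\varepsilon\eta k_m}. \tag{C.3}
$$
Hence $\Omega(v)\le\Omega(u)+\Omega(z)\le CR_0$. $\square$

### C.3 Proof of Proposition A.3

Let $\mathcal C$ be the set of rows $i$ with $|x_{ij}|>\tau$ for some $j$ in the support of $\beta^*$. By (A.1), each column has at most $C_0\ell$ such entries, so $|\mathcal C|\le C_0s\ell$. Outside $\mathcal O\cup\mathcal C$ we have $y_i-\tilde X_i^\top\beta^*=\xi_i$. Put $a_i=1-w_i\mathbf 1_{\{i\notin\mathcal O\cup\mathcal C\}}$. Then $\sum_ia_i\le\bar\varepsilon n$.

Let $r=16C_1R/\kappa^2$, and suppose that $\|\hat\beta-\beta^*\|_V>r$. Put $v=(\hat\beta-\beta^*)/\|\hat\beta-\beta^*\|_V$. The convex function $t\mapsto F(\beta^*+tv)$ has a minimizer beyond $r$, so its right derivative $D$ at $r$ satisfies $D\le0$. We show that $D>0$.

Write $u_i=\tilde x_i^\top v$, and define
$$
Q=\frac1n\sum_i(1-a_i)\big(h(\xi_i)-h(\xi_i-ru_i)\big)u_i .
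$$
Every summand is nonnegative because $h$ is nondecreasing. Since $|h|\le1$, the derivative of the loss is at least
$$
Q-\Big|\frac1n\sum_ih(\xi_i)u_i\Big|-\frac2n\sum_ia_i|u_i|-\Omega(v)\ \ge\ Q-C_1R,
$$
by (A.2) and for large enough $C_1$. The right derivative of the penalty is at least $\lambda_s(\|v\|_1-2\sqrt s)$. Thus
$$
D\ge Q+\frac{C_1R}{\sqrt s}\|v\|_1-3C_1R .
$$

If $\|v\|_1=4\sqrt s$, then $D\ge C_1R>0$.

Otherwise $\|v\|_2=1$. For $c_1\le1/(64C_1)$ we have $2K^2r\le1/2$. Whenever $|\xi_i|\le1/2$, it follows that
$$
\big(h(\xi_i)-h(\xi_i-ru_i)\big)u_i\ge|u_i|\min\{r|u_i|,1/2\}\ge r\min\{u_i^2,4K^4\}.
$$
By (A.4), $Q\ge r\kappa^2/4=4C_1R$. Again $D>0$, which is a contradiction. $\square$

### C.4 Proof of Proposition A.4

By Lemma B.3, we may replace $Z$ by $\mu\mathbf 1_S\mathbf 1_T^\top+G$ at a cost of $o(1)$ in total variation. Here $G$ is a standard Gaussian matrix.

We have $nq\ge n^c/4$. With probability $1-o(1)$, therefore,
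$$
\max_i|y_i|\le2\sqrt{\log n},\qquad\|M-q\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt{nq\log n}.
$$
On this event, using $b^2\le2n^{-2c}\varepsilon k/\sqrt n$, we get
$$
\|A\|_{\rm op}\le Cb\log^2n\sqrt{\frac{n}{\varepsilon kk_1}}\le Cn^{-c/2}\log^2n .
$$
So the replacement in Step 3 occurs with probability $o(1)$.

Given $(y,M)$, the matrix $AG+(I-AA^\top)^{1/2}W$ is standard Gaussian. Hence it is independent of $(y,M)$. If $A$ is not replaced, row $i$ of $\mu A\mathbf 1_S\mathbf 1_T^\top$ equals
$$
\frac{4b}{\varepsilon}\,y_i\Big(\frac\varepsilon4-N_i\Big)v_T^\top,\qquad N_i=\sum_{j\in S}M_{ij}.
$$
The $N_i$ are independent $\mathrm{Bin}(k_1,q)$ variables, independent of $y$. This is (A.5). $\square$

### C.5 Proof of Proposition A.5

We couple a draw from $Q_T$ with a clean observation so that the two agree when $N=0$. We then take $n$ independent copies. The adversary draws the contaminated sample from its conditional law given the clean sample, and does nothing if this would exceed its budget.

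Since $\mathbb P(N\ge1)\le\varepsilon/4$ and $o\ge\sqrt n$, at most $o$ rows differ with probability $1-o(1)$. It remains to construct the clean observation and to check (1.3).

Put $x^\circ=(byv_T+g)/2$. The pair $(x^\circ,y)$ is Gaussian, with
$$
\operatorname{Cov}(x^\circ)=\tfrac14(I+b^2v_Tv_T^\top),\qquad\mathbb E[yx^\circ]=\tfrac b2v_T=\operatorname{Cov}(x^\circ)\beta^* .
$$
Thus $\xi^\circ=y-x^{\circ\top}\beta^*$ has law $N(0,1/(1+b^2))$ and is independent of $x^\circ$. Also $b\le\|\beta^*\|_2\le1$.

**Case $p<\infty$.** Draw $J_1,\dots,J_m$ uniformly from $T$, independently of each other and of $(y,g,N)$. With $e_j$ the standard basis vectors, define
$$
\omega=\frac{\sqrt k}{m}\sum_{l=1}^me_{J_l}-v_T,\qquad x=x^\circ+\frac{\alpha\omega}2 .
$$
Then
$$
X-x=-\frac{\alpha\sqrt k}{2m}\sum_{l=1}^me_{J_l}.
$$
This vector has at most $m$ nonzero entries, and it vanishes when $N=0$.

Set $\xi=\xi^\circ$ if $N=0$. Otherwise let $\xi$ be a fresh $N(0,1/(1+b^2))$ variable. Given any value of $N$, $\xi$ is independent of $x$ and has this same law. Hence $\xi$ is independent of $x$. The clean response $x^\top\beta^*+\xi$ equals $y$ when $N=0$.

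We now check the moments of $x$. For a unit vector $u$, both $\mathbb Eu_{J_1}^2$ and $\mathbb E|u_{J_1}|^p$ are at most $1/k$. Since $\mathbb E\omega=0$, Rosenthal's inequality gives
$$
\mathbb E|\omega^\top u|^p\le C_pm^{1-p}\big(m^{p/2-1}+k^{p/2-1}\big)\le C_pm^{1-p}k_m^{p/2-1},
$$
where we used $m,k\le k_m$. The binomial variable $N$ has mean $\varepsilon/4\le1$, so the same inequality gives $\mathbb EN^p\le C_p\varepsilon$. Therefore $\mathbb E|\alpha|^p\le C_pb^p\varepsilon^{1-p}$. By independence and (C.3),
$$
\mathbb E|\alpha\,\omega^\top u|^p\le C_pb^p(\varepsilon m)^{1-p}k_m^{p/2-1}=C_p\Big(\frac{b}{\sqrt{\varepsilon\eta k_m}}\Big)^p\le C_pn^{-cp}.
$$

Thus $x^\top u-x^{\circ\top}u$ tends to zero in $L^p$, uniformly over unit vectors $u$. The vector $\alpha\omega$ is centered and uncorrelated with $x^\circ$. Hence $I/4\preceq\Sigma\preceq(1/2+o(1))I$. The triangle inequality also gives
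$$
\|x^\top u\|_{L^4}\le(3^{1/4}+o(1))\|x^\top u\|_{L^2},\qquad\|x^\top u\|_{L^p}\le\sqrt{p/2}+o(1).
$$
The model belongs to $\mathcal P_p$ for large $n$.

**Case $p=\infty$.** Given $(y,N)$, couple $2x\sim N(byv_T,I)$ with $2X\sim N((by-\alpha)v_T,I)$ by independent maximal couplings of the coordinates. Then $(x,y)$ has the law of $(x^\circ,y)$, so the model belongs to $\mathcal P_\infty$.

The coordinates outside $T$ agree. Each coordinate in $T$ differs with probability at most $|\alpha|/\sqrt k$. With probability $1-o(1)$, all $n$ rows have $|y|\le\log n$ and $N\le\log n$. In such a row, the number of differing coordinates is binomial with mean at most
$$
|\alpha|\sqrt k\le4n^{-c}(\log^2n)\,k_m\sqrt{\eta/\varepsilon}=4mn^{-c}\log^2n .
$$
It exceeds $m$ with probability at most $(4en^{-c}\log^2n)^m=o(1/n)$. A union bound over the rows completes the proof. $\square$

## Appendix D. Proofs of the theorems

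### D.1 Proof of Theorem 2.1 and Remark 2.3

The theorem follows by combining Propositions A.1, A.2 and A.3 and undoing the scaling by $\lambda$.

For the remark, replace (2.2) and (2.3) by the constraint
$$
\sup_{v\in V}\frac1n\sum_iw_i(|\tilde X_i^\top v|-B)_+\le CR_1,
$$
with the constant from (C.1). On $\mathcal E$, the weights $\mathbf 1_{\{i\notin\mathcal O\}}$ are feasible. Every feasible $w$ has $\sup_V\Omega\le\varepsilon B+CR_1\le CR_1$. Proposition A.3 now applies with $R=R_1$. $\square$

### D.2 Proof of Theorem 2.2

We have $R_1\le R_0'$. By Proposition A.3, it suffices to show that $\mathbf 1_{\{i\notin\mathcal O\}}$ remains feasible and that $\sup_V\Omega\le CR_0'$. We intersect $\mathcal E$ with at most $2(L+2)\le2d$ further events, each failing with probability at most $\delta/d^3$. The total failure probability stays below $\delta$.

*Feasibility.* Each $\tilde x_i^{(l)}$ has independent symmetric coordinates. For $l\le L$, the fourth moment bound gives $\mathbb E(\tilde x_{ij}^{(l)})^2\le4K^24^{-l}$. A product of two distinct coordinates is therefore centered, with standard deviation at most $4K^24^{-l}$. It is bounded by $K^24^l\le16K^24^{-l}/\eta$, because $16^L\le16/\eta$.

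By Bernstein's inequality, the off-diagonal entries of $\frac1n\sum_i\tilde x_i^{(l)}\tilde x_i^{(l)\top}$ have modulus at most $C_0K^24^{-l}\eta$. The diagonal entries are at most $C_0K^2$ by (A.1). Hence $\mathbf 1_{\{i\notin\mathcal O\}}$ satisfies (2.6).

*Influence.* If $om=0$, use (A.2). Otherwise, apply Lemma B.2 to the vectors $\tilde x_i^{(l)}$, with $\zeta=1$ and $f(t)=(|t|-\varepsilon^{-1/2})_+\le\sqrt\varepsilon\,t^2$. Their covariance is diagonal and at most $I$, so
$$
\sup_{v\in V}\frac1n\sum_{i\in\mathcal O}|\tilde x_i^{(l)\top}v|\le2\sqrt\varepsilon+C\rho\qquad(0\le l\le L+1). \tag{D.1}
$$
Let $\Omega_l$ denote $\Omega$ with $\tilde X_i^{(l)}$ in place of $\tilde X_i$.

For $l\le L$, split $v\in V$ as in Appendix C.2, now at the level $1/\gamma$, where $\gamma=2^l\sqrt m\,\eta^{-1/4}$. The large entries have $\ell_1$ norm at most $\gamma$. By (2.6) and Cauchy–Schwarz, they contribute at most $CK\sqrt\varepsilon(1+2^{-l}\gamma\sqrt\eta)$ to $\Omega_l(v)$. Each altered entry changes layer $l$ by at most $2t_l$. By (D.1), the small entries therefore contribute at most $2\sqrt\varepsilon+C\rho+2\varepsilon mt_l/\gamma$. Together,
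$$
\Omega_l(v)\le C\big(\rho+K\sqrt\varepsilon+K\sqrt{\varepsilon m}\,\eta^{1/4}\big). \tag{D.2}
$$

For $l=L+1$, (2.3) and (A.1) show that $\frac1n\sum_iw_i(\tilde X_{ij}^{(l)})^2$ and $\frac1n\sum_i(\tilde x_{ij}^{(l)})^2$ are at most $C_0K^4/t_L^2\le C_0K^2\sqrt\eta$. By Cauchy–Schwarz over $\mathcal D$, the altered entries contribute at most $CK\sqrt{\varepsilon m}\,\eta^{1/4}$. With (D.1), this gives (D.2) again.

Summing over the $L+2\le C\log n$ layers gives $\sup_V\Omega\le CR_0'$. $\square$

### D.3 Proof of Theorem 3.1

Suppose that such an estimator exists. By conditioning, its guarantee also covers randomized adversaries. Run it on the output of Algorithm 2, and let $\hat T$ index the $k$ largest entries of $\hat\beta$. Reject the null hypothesis if at least $k_1$ rows of $E$ each have at least $0.9k$ ones in the columns $\hat T$. This test runs in polynomial time.

Under the null hypothesis, apply Hoeffding's inequality and a union bound over all sets of $k_1$ rows and $k$ columns. The rejection probability is at most
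$$
n^{k_1}d^k\exp(-0.32\,kk_1).
$$
This tends to zero, since $k/\log n\to\infty$ and $k_1/\log d\to\infty$.

Under the alternative, Propositions A.4 and A.5 give $\|\hat\beta-\beta^*\|_2\le b/10\le\|\beta^*\|_2/10$ with probability at least $2/3-o(1)$. On this event, pair each $j\in T\setminus\hat T$ with a distinct $j'\in\hat T\setminus T$. Since $\hat\beta_{j'}\ge\hat\beta_j$, each pair contributes at least $\|\beta^*\|_2^2/(2k)$ to $\|\hat\beta-\beta^*\|_2^2$. Hence $|T\setminus\hat T|\le k/50$. Every row in $S$ then has at least $0.98k$ ones in $\hat T$, and the test rejects.

The two error probabilities sum to at most $1/3+o(1)$. Since $k_1\le n^{1/2-c}$ and $k\le s\le d^{1/2-c}$, this contradicts Assumption 3.1. $\square$
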